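# ADAPTING TO AN UNKNOWN ERROR DENSITY IN REGRESSION WITH AN ARBITRARY DESIGN: THE THRESHOLD $p/n=1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank regression is used because it is efficient under many error distributions without requiring any of them to be known. We ask how much knowledge of that distribution is worth when the number of covariates $p$ is proportional to the sample size $n$ and the design is arbitrary. Assume i.i.d. centered errors with a moment of order above two, a density of bounded variation, and a characteristic function without real zeros. We construct one estimator whose in-sample prediction risk, uniformly over all designs with $p\le\kappa n$ and fixed $\kappa<1/2$, is at most $o(n)$ above an oracle minimax risk. The oracle knows the error density, but loses $\lceil n^{3/4}\rceil$ observations at random. At $p=n/2$, no estimator has this property. Under the same conditions the estimator is asymptotically no worse than least squares, and it is strictly better for nonnormal errors if a positive fraction of the leverages stay inside a compact subset of $(0,1/2)$. For variable selection under a known i.i.d. prior with more than half its mass at zero, we also recover, on average over the covariates, the oracle inclusion probabilities given data from which at most $n^{3/4}$ random columns have been projected out. This last result allows $p>n$. The procedures are not claimed to run in polynomial time.

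*Key words and phrases:* Adaptive estimation, empirical Bayes, high-dimensional regression, Pitman estimator, rank regression, variable selection.

## 1. Introduction

Let the responses follow the model

$$y_i=\mathbf x_i^T\beta+\varepsilon_i,\qquad i=1,\ldots,n,$$

where the errors are i.i.d. with unknown distribution $F$, density $f$, mean zero and variance $\sigma^2$. The $n\times p$ design matrix $X$ is nonrandom and may contain an intercept. We write $\theta=X\beta$ and measure estimation error by $\|\hat\theta-\theta\|^2$. Let $H$ be the projection onto the column space of $X$, let $M=I-H$, and let $h_i=H_{ii}$ be the leverages.

Least squares (LS) can be very inefficient when $F$ is not normal. This motivated composite quantile regression (Zou and Yuan (2008)) and the regularized rank regression of Leng (2010). For fixed $p$, the latter inherits the bound of Hodges and Lehmann (1956): its efficiency relative to LS is at least $0.864$. Leng (2010) set full efficiency aside because it calls for estimating $f$, and left diverging dimension as an open problem. We take up the two questions together. Can one do as well as an oracle that knows $f$, when $p$ is of the order of $n$ and nothing is assumed about the design?

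For fixed $p$ and regular designs, this is the classical theory of adaptive estimation (Stein (1956), Stone (1975), and Bickel (1982)). Feng, Kao, Xu and Samworth (2024) adapted to the best convex loss, also for fixed $p$. Tu, Wu, Zhang and Zhou (2026) obtained asymptotic normality for rank regression with general scores when $p^3=o(n/\log^3n)$.

When $p$ is proportional to $n$, residuals no longer approximate errors, and Fisher information no longer determines the best risk. The exact results in this regime are mainly for Gaussian or i.i.d. designs. El Karoui, Bean, Bickel, Lim and Yu (2013) derived the risk of M-estimators, and Bean, Bickel, El Karoui and Yu (2013) found the best convex loss for a known log-concave $f$. Bellec and Koriyama (2025) tuned a convex loss from the data. Barbier, Krzakala, Macris, Miolane and Zdeborová (2019) computed Bayes risks for known noise. Empirical Bayes methods for more general designs (Mukherjee, Sen and Sen (2023), and Fan, Guan, Shen and Wu (2023)) learn the distribution of the coefficients, but take the errors to be normal. We know of no result on adaptation to $f$ that covers arbitrary designs in this regime.

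The natural benchmark is the risk of the estimator $y-\mathrm E(\varepsilon\mid M\varepsilon)$ of Pitman (1939),

$$R(F,X)=\mathrm E\|\varepsilon-\mathrm E(\varepsilon\mid M\varepsilon)\|^2. \tag{1.1}$$

This is the minimax risk among all estimators that know $F$ (Lemma 1). Since efficiency is a ratio of sample sizes, we compare with an oracle whose sample is smaller by a vanishing fraction. Throughout, put

$$m=\lceil n^{3/4}\rceil,\qquad R^-(F,X)=\mathrm E\,R(F,X_S),$$

where $X_S$ consists of $n-m$ randomly chosen rows of $X$.

Under Assumptions A1–A3 below, which concern only $F$, we show that risk $R^-(F,X)+o(n)$ is attainable without knowledge of $F$ for all designs with $p\le\kappa n$, $\kappa<1/2$. The constant $1/2$ is sharp. No condition is placed on eigenvalues, leverages or sparsity, and $f$ need not be symmetric or log-concave.

The proof never evaluates (1.1). We first learn the conditional density of each response given the others. We then learn $f$ from the residuals, which is where $1/2$ enters. These two densities determine the posterior mean of the error.

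Several ingredients are borrowed. Bounding prediction error by the chain rule for relative entropy follows Barron (1987). Random deletion plays a role like that of the area theorem in coding (Méasson, Montanari, Richardson and Urbanke (2009)) and the perturbation argument of Montanari (2008). Passing from a marginal density to a posterior mean goes back to Robbins (1956). For replicated measurements, the error law was identified by Kotlarski (1967) and estimated by Li and Vuong (1998), and Ignatiadis, Saha, Sun and Muralidharan (2023) studied empirical Bayes estimation with unknown errors. Our contraction arguments for characteristic functions are modeled on Kagan, Linnik and Rao (1973). Leverage below $1/2$ also appears in the variance estimator of Cattaneo, Jansson and Newey (2018).

Section 2 defines the estimator and states the main results. Section 3 treats sparse coefficients and variable selection. Section 4 makes comparisons with LS and rank regression, and Section 5 concludes. All proofs are in the Appendix.

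## 2. The Adaptive Estimator

We write $D$ for Kullback–Leibler divergence, $W_2$ for the quadratic Wasserstein distance, and $xf$ for the function $x\mapsto xf(x)$. A law $G$ has standard deviation $\sigma(G)$ and characteristic function $\varphi_G$, and $\varphi=\varphi_F$. The estimator has two ingredients.

The first is a working model for the errors. Let $L=\lceil n^{1/3}\rceil$. Divide $[-L,L)$ into $2L^2$ equal cells, each carrying its uniform density. The rest of the line is one more cell, carrying the density $L/(2x^2)$. Let $g_a$ be the mixture of these densities with weights $a$, and put

$$Q_n=\int g_a^{\otimes n}\,da, \tag{2.1}$$

where $da$ is the uniform probability measure on the simplex.

The second is an estimate of $f$. Let $\mathcal I$ index the $\lceil n/\log n\rceil$ smallest leverages. For $i\in\mathcal I$, the leave-one-out residual is

$$e_i=\frac{(My)_i}{1-h_i}=\varepsilon_i+\sum_{j\ne i}a_{ij}\varepsilon_j,\qquad a_{ij}=\frac{-H_{ij}}{1-h_i},\qquad \rho_i^2:=\sum_{j\ne i}a_{ij}^2=\frac{h_i}{1-h_i}. \tag{2.2}$$

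Thus $\varepsilon_i$ outweighs all the other errors together exactly when $h_i<1/2$. A pairwise difference $\varepsilon_i-\varepsilon_j$ lies on this boundary.

Put $\Phi_{G,i}(t)=\prod_{j\ne i}\varphi_G(a_{ij}t)$ and $\hat\sigma^2=\|My\|^2/\operatorname{tr}M$, and define

$$\hat A(t,G')=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\overline{\Phi_{G',i}(t)}\,e^{\mathrm it e_i},\qquad A(t,G';G)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\overline{\Phi_{G',i}(t)}\,\varphi_G(t)\Phi_{G,i}(t).$$

Fix a countable set $\mathcal G$ of centered laws with finite variance that is $W_2$-dense among such laws and contains $\delta_0$. List the elements of $\mathbb Q\times\mathcal G$ as $(t_l,G'_l)$, with repetitions if needed, so that $|t_l|\le l$. Let $\mathcal C$ consist of those $G\in\mathcal G$ for which

$$|\hat\sigma-\sigma(G)|<\frac1{\log n},\qquad \max_{l\le\log n}|\hat A(t_l,G_l')-A(t_l,G_l';G)|<\frac1{\log n}. \tag{2.3}$$

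Let $\hat F$ be the first element of $\mathcal C$ and let $\hat d$ be the $W_2$-diameter of $\mathcal C$. The estimate $\hat f$ is the density of $\hat F*N(0,b^2)$, where $b=\min(1,\hat d^{1/2}+n^{-1})$. If $h_i\ge1/2$ for some $i\in\mathcal I$, or if $\mathcal C$ is empty, take $\hat F=\delta_0$ and $b=1$.

Given a working prior $\Pi_0$ for $\beta$, we estimate the error vector in four steps.

1. Draw $k$ uniformly from $\{0,\ldots,m-1\}$ and delete $k$ random rows. Call the remaining set $S$, and let $N=|S|$.

2. For $i\in S$, let $q_i$ be the conditional density of $y_i$ given $y_{S\setminus i}$ in the model where $\beta\sim\Pi_0$ and $\varepsilon\sim Q_n$ independently. Let $\hat f_i$ be the density estimate computed from the rows $S\setminus i$.

3. Choose a finitely supported law $\hat\pi_i$ that minimizes $\|\pi*\hat f_i-q_i\|_1$ over all laws $\pi$, to within $1/n$. Put
$$u_i=\frac{\{\hat\pi_i*(x\hat f_i)\}(y_i)}{(\hat\pi_i*\hat f_i)(y_i)}.$$

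4. Let $\mathcal K(G)$ be the convex hull of all permutations of the score vector $\big(N\int_{(l-1)/N}^{l/N}G^{-1}(v)\,dv\big)_{l\le N}$. Let $\hat\varepsilon_S$ be a point of $\mathcal K(\hat F)$ nearest to $u$ in the metric $d_0(u,v)=N^{-1}\sum_i\min(|u_i-v_i|,1)$. Set $\hat\varepsilon_i=0$ for $i\notin S$.

All choices are made measurably. The last step prevents a few extreme values of $u_i$ from dominating the risk. Writing $\hat\varepsilon(y)$ for the result, we define

$$\hat\theta_{\Pi_0}=H\{y-\hat\varepsilon(y)\}. \tag{2.4}$$

When nothing is known about $\beta$, choose $\Pi_0$ so that $X\beta\sim N(0,n^3H)$, draw an independent $U\sim N(0,n^3H)$, and use

$$\hat\theta=H\{y-\hat\varepsilon(My+U)\}. \tag{2.5}$$

The risk of (2.5) does not depend on $\beta$. Both estimators have the form $X\hat\beta$, and averaging over the auxiliary randomness can only lower their risks.

Our assumptions are as follows.

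(A1) $\mathrm E\varepsilon_1=0$ and $\mathrm E|\varepsilon_1|^s<\infty$ for some $s>2$.

(A2) $F$ has a density of bounded variation.

(A3) $\varphi(t)\ne0$ for all real $t$.

Assumption A2 is weaker than finite Fisher information. Assumption A3 is customary in deconvolution. It holds for infinitely divisible laws and normal scale mixtures, but fails for the uniform law. All three hold for normal, logistic, Laplace, $t_3$ and centered exponential errors.

**Theorem 1.** *Let $\kappa<1/2$ and let $F$ satisfy* A1–A3*. Then the estimator* (2.5)*, which uses neither $F$ nor $\kappa$, satisfies*

$$\limsup_{n\to\infty}\ \sup_{X:\,p\le\kappa n}\ \sup_\beta\ \frac1n\Big\{\mathrm E\|\hat\theta-X\beta\|^2-R^-(F,X)\Big\}\le0.$$

The range of $\kappa$ cannot be enlarged, even if $F$ is known to be one of two given laws.

**Theorem 2.** *Let $n=2p$ and let $X$ be the one-way layout with two observations per group. Let $F_\pm$ be the law of $\pm(E-1)$, where $E$ is standard exponential. Both laws satisfy* A1–A3*, and $R^-(F_\pm,X)\le n/4+m$. Yet every estimator $\tilde\theta$ has*

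$$\max_{F\in\{F_+,F_-\}}\ \sup_\beta\ \mathrm E\|\tilde\theta-X\beta\|^2\ge \frac n2 .$$

**Remark 1.** If the rows of $X$ are i.i.d. from any distribution, independently of the errors, then the mean of $R^-$ is the mean oracle risk at sample size $n-m$. If $c_1\le(-\log f)''\le c_2$ for positive constants $c_1,c_2$, then $R^-(F,X)\le R(F,X)+O(m)$ uniformly in $X$, as shown in the Appendix. For such $f$, Theorem 1 holds with the full-sample minimax risk $R(F,X)$.

**Remark 2.** The LS risk is $\sigma^2\operatorname{rank}(X)$, so Theorem 1 is informative when the rank is of order $n$. The convergence is uniform in the design, but is not claimed to be uniform in $F$.

## 3. Sparsity and Variable Selection

When many coefficients vanish, the oracle should be allowed to exploit this too. Suppose that $\beta\sim\Pi$ independently of $\varepsilon$. The Bayes risk of an oracle that knows both $\Pi$ and $F$, on a random set $S$ of $n-m$ rows, is

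$$B^-(\Pi,F,X)=\mathrm E\|\varepsilon_S-\mathrm E(\varepsilon_S\mid y_S,S)\|^2 .$$

**Theorem 3.** *Let $\kappa<1/2$ and let $F$ satisfy* A1–A3*. Along any sequence of designs with $p\le\kappa n$ and of priors with $D(\Pi\|\Pi_0)=o(n^{3/4})$,*

$$\mathrm E\|\hat\theta_{\Pi_0}-X\beta\|^2\le\mathrm E\|\hat\varepsilon(y)-\varepsilon\|^2\le B^-(\Pi,F,X)+o(n).$$

For example, let the $\beta_j$ be i.i.d. from a fixed unknown law $(1-w)\delta_0+wg$, where the density $g$ has bounded variation and finite second moment. Take $\Pi_0$ to be (2.1) with $p$ in place of $n$ and with one extra cell $\{0\}$. By Lemma 2, $D(\Pi\|\Pi_0)=O(n^{2/3}\log n)$. One estimator therefore adapts to $w$, $g$ and $f$ together.

We turn to selection. Let the $\beta_j$ be i.i.d. from a *known* law $\mu$ with $\mu(\{0\})=1-w$. Draw $k$ uniformly from $\{0,\ldots,m-1\}$ and choose a random set $T$ of $k$ columns. Let $M_T$ project onto their orthogonal complement, so that their coefficients are treated as nuisance parameters. Let $\nu_j$ be the conditional law of $\beta_j$ given $(T,M_Ty)$. Let $\hat\nu_j$ be the same posterior computed with $\varepsilon\sim Q_n$, which does not involve $F$.

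**Theorem 4.** *Suppose that $w<1/2$, and that $F$ has finite variance and satisfies* A2*. There is a constant $C$, depending only on $F$, such that for all $n\ge2$, all $p\ge m$ and all designs,*

$$\frac1p\sum_{j=1}^p\mathrm E\sup_B|\hat\nu_j(B)-\nu_j(B)|\le r_n:=\frac{C\,n^{-1/24}(\log n)^{1/2}}{1-2w}.$$

Consider the rule that selects $j$ when $\hat\nu_j(\{0\})<1/2$. Its expected number of selection errors exceeds that of the best rule based on $F$ and $(T,M_Ty)$ by at most $2pr_n$. Alternatively, use $(T,M_Ty)$ to select a set $\hat{\mathcal A}$ over which the average of $\hat\nu_j(\{0\})$ is at most $\alpha$. The expected number of false discoveries is then at most $\alpha\,\mathrm E|\hat{\mathcal A}|+pr_n$.

Theorem 4 needs neither A3 nor $p<n/2$. The reason is that the deconvolution is now by the known law $\mu$, so $f$ never has to be identified.

## 4. Comparisons

### 4.1. Least squares

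The gain over LS can be bounded below in terms of the leverages alone.

**Theorem 5.** *Let $\kappa<1/2$, let $0<c<1/4$, and let $F$ satisfy* A1–A3*. There is a constant $\delta=\delta(F,c)\ge0$, positive unless $F$ is normal, such that uniformly over $\beta$ and over designs with $p\le\kappa n$,*

$$\mathrm E\|\hat\theta-X\beta\|^2\le\sigma^2\operatorname{rank}(X)-\delta\,\#\{i:c\le h_i\le\tfrac12-c\}+o(n).$$

The gain can be large. In a one-way layout with a fixed group size $r$ and errors from $F_+$ or $F_-$, LS has risk $n/r$, whereas $R^-=n/r^2+O(m)$. For $r\ge3$, Theorem 1 gives an asymptotic efficiency of $r$ relative to LS. For $r=2$, Theorem 2 shows that no estimator improves on the maximum risk of LS under both laws.

### 4.2. Rank regression

The initial estimator of Leng (2010) minimizes $\sum_{i<j}|(y_i-y_j)-(\mathbf x_i-\mathbf x_j)^T\beta|$. Its efficiency bound does not extend to arbitrary designs.

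**Proposition 1.** *Let $F=F_+$, and let $p\to\infty$ with $p\le n/20$. There are designs of rank $p$ and a constant $c>0$ such that, with probability tending to one, every such minimizer $\tilde\beta$, completed by any intercept, has $\|X(\tilde\beta-\beta)\|^2\ge cp^2$. The LS risk is $p$.*

The mechanism is the accumulation of bias under skewed errors, noted for M-estimators by Huber (1973). These designs have points of high leverage, so there is no conflict with the theory for fixed $p$. They are nevertheless covered by Theorem 1.

## 5. Conclusion

Under A1–A3, and with $p/n$ bounded away from $1/2$ from below, knowing the error density is worth at most $\lceil n^{3/4}\rceil$ observations and $o(n)$ in risk, whatever the design. At $p/n=1/2$ it can be worth a factor of two.

These results describe what is statistically attainable. The predictive densities involve high-dimensional integrals, and we have no counterpart of the fast path algorithm of Leng (2010). We do not know whether A3 or the deletion of rows can be dispensed with in general. It also remains open to replace $o(n)$ by $o(p)$ in Theorem 1, and to allow an unknown prior in Theorem 4.

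## Appendix: Proofs

Constants $C$ and $c$ in Lemmas 2–4 may depend on $F$, but not on the design.

**Lemma 1.** *For any random vector $\varepsilon$ with $\mathrm E\|\varepsilon\|^2<\infty$, the minimax risk for estimating $X\beta$ from $X\beta+\varepsilon$ is $\mathrm E\|\varepsilon-\mathrm E(\varepsilon\mid M\varepsilon)\|^2$.*

**Proof.** This classical fact has a short proof. Pitman's estimator attains the stated value. For the lower bound, let $X\beta=U\sim N(0,\tau^2H)$. Conditioning on $\varepsilon$ gives

$$d_{TV}\{(\varepsilon,\varepsilon+U),(\varepsilon,M\varepsilon+U)\}\le\mathrm E\|H\varepsilon\|/\tau. \tag{A.1}$$

The best predictor of $\varepsilon$ from $M\varepsilon+U$ is $\mathrm E(\varepsilon\mid M\varepsilon)$. If the target $\varepsilon$ is clipped to $[-L,L]^n$, the minimum mean squared errors in the two problems differ by at most $4nL^2$ times (A.1). Clipping changes their square roots by at most the $L^2$ norm of the clipping error. Let $\tau\to\infty$ and then $L\to\infty$. $\square$

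**Lemma 2.** *If $F$ has finite second moment and satisfies* A2*, then $D(F^{\otimes n}\|Q_n)\le Cn^{2/3}\log(n+1)$. The same holds for $(1-w)\delta_0+wF$ if a cell $\{0\}$ carrying $\delta_0$ is added to* (2.1)*.*

**Proof.** Suppose there are $J$ cells, with counts $n_1,\ldots,n_J$. For every probability vector $a^*$,

$$\int\prod_l a_l^{n_l}\,da=\binom{n+J-1}{J-1}^{-1}\binom{n}{n_1,\ldots,n_J}^{-1}\ge(n+1)^{-J}\prod_l(a_l^*)^{n_l}.$$

Hence the divergence is at most $J\log(n+1)+nD(f\|g_{a^*})$. Take $a^*$ to be the true cell probabilities.

On a bounded cell where $f$ has average $\bar f>0$,

$$\int f\log(f/\bar f)\le\int f(f-\bar f)/\bar f,$$

which is at most $1/L$ times the oscillation of $f$ on that cell. By A2 these cells contribute at most $C/L$ in total.

The unbounded cell has probability $a_0\le C/L^2$. It contributes at most

$$a_0\log(1/a_0)+\mathrm E\{\log^+(2\|f\|_\infty\varepsilon_1^2);|\varepsilon_1|\ge L\}\le C/L.$$

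A cell $\{0\}$ contributes nothing. Since $J\le2L^2+2$, the result follows. $\square$

**Lemma 3.** *Under* A1*, there are $C,c>0$ such that $\operatorname{Var}\Psi(\varepsilon)\le Cn^{1-c}$ for every $\Psi:\mathbb R^n\to\mathbb C$ that is $1$-Lipschitz for the Euclidean norm.*

**Proof.** It suffices to treat real $\Psi$. Clip the errors at $\pm L$, where $L=n^{1/8}$, to obtain $\varepsilon'$. Then $\mathrm E\|\varepsilon-\varepsilon'\|^2\le CnL^{2-s}$.

Let $a$ be a median of $\Psi(\varepsilon')$, and let $Z$ be the Hamming distance from $\varepsilon'$ to $\{v\in[-L,L]^n:\Psi(v)\le a\}$. The Efron–Stein inequality gives $\operatorname{Var}Z\le n/2$. Since $\mathrm P(Z=0)\ge1/2$, we get $\mathrm EZ\le\sqrt n$. Now $\{\Psi(\varepsilon')-a\}_+^2\le4L^2Z$. The lower tail is treated in the same way, so $\mathrm E\{\Psi(\varepsilon')-a\}^2\le8n^{3/4}$. $\square$

**Lemma 4.** *Let $\kappa<1/2$. Under* A1–A3*, uniformly over $\beta$ and over designs with $p\le\kappa n$,*

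$$W_2(\hat F,F)+\|\hat f-f\|_1+\|x\hat f-xf\|_1\to0\quad\text{in probability}.$$

**Proof.** For $i\in\mathcal I$ we have $h_i\le p/(n-|\mathcal I|+1)$. So for large $n$, (2.2) gives $\rho_i\le\rho$ for a constant $\rho\in(0,1)$ depending only on $\kappa$. For centered laws $G$ and $G'$, coupling the summands independently shows that

$$|\varphi_G(t)-\varphi_{G'}(t)|\vee|\Phi_{G,i}(t)-\Phi_{G',i}(t)|\le|t|W_2(G,G'). \tag{A.2}$$

*Coverage.* As functions of $\varepsilon$, the statistics $\hat\sigma$ and $\hat A(t,G')$ have Lipschitz constants at most $(2/n)^{1/2}$ and $2|t||\mathcal I|^{-1/2}$. Moreover, $\mathrm E\hat\sigma^2=\sigma^2$ and $\mathrm E\hat A(t,G')=A(t,G';F)$. By Lemma 3, Chebyshev's inequality and a union bound, $G=F$ satisfies (2.3) with probability tending to one, uniformly. On this event $F$ lies in the closure of $\mathcal C$, by (A.2).

*Identification.* We claim that on this event $\sup_{G\in\mathcal C}W_2(G,F)$ is bounded by a deterministic null sequence that does not depend on the design. If not, then along a subsequence there are designs and centered laws $G_n$, bounded away from $F$ in $W_2$, such that $\sigma(G_n)\to\sigma$ and

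$$A(t,G';G_n)-A(t,G';F)\to0 \tag{A.3}$$

for all rational $t$ and all $G'\in\mathcal G$. By (A.2), this also holds for $G'=F$. Passing to a further subsequence, $G_n$ converges weakly to a centered law $G$ with $\sigma(G)\le\sigma$.

First take $G'=\delta_0$. As $t\to0$, uniformly in $n$ and $i$,

$$\varphi(t)\Phi_{F,i}(t)=1-\tfrac12\sigma^2(1+\rho_i^2)t^2+o(t^2).$$

On the other hand,

$$\operatorname{Re}\{\varphi_{G_n}(t)\Phi_{G_n,i}(t)\}\ge\operatorname{Re}\varphi_{G_n}(t)-\tfrac12\sigma(G_n)^2\rho_i^2t^2 .$$

Letting $n\to\infty$ in (A.3) gives $0\ge\{\sigma^2-\sigma(G)^2\}t^2/2+o(t^2)$. Hence $\sigma(G)=\sigma$, and so $W_2(G_n,G)\to0$. By (A.2), we may replace $G_n$ by $G$ in (A.3).

Next take $G'=F$, and put $\Delta=|\varphi-\varphi_G|$. By A1 and A3, the quantity $C_t=\sup_{0<|v|\le|t|}v^{-2}\log(1/|\varphi(v)|)$ is finite, and

$$|\Phi_{F,i}(t)|^2\ge\lambda(t):=\exp(-2C_tt^2). \tag{A.4}$$

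The function $\lambda$ is positive, is nonincreasing in $|t|$, and tends to one at zero. We have the identity

$$\overline{\Phi_{F,i}}\,(\varphi\Phi_{F,i}-\varphi_G\Phi_{G,i})=(\varphi-\varphi_G)|\Phi_{F,i}|^2+\varphi_G\overline{\Phi_{F,i}}\,(\Phi_{F,i}-\Phi_{G,i}).$$

Together with (A.3), it yields, for rational $t\neq0$,

$$\lambda(t)\Delta(t)\le\limsup_n\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\sum_{j\ne i}\Delta(a_{ij}t). \tag{A.5}$$

Choose $t_0>0$ with $\lambda(t_0)>\rho^2$. Let $d=\sup_{0<|t|\le t_0}\Delta(t)/t^2$, which is at most $\sigma^2$. Then (A.5) and continuity give $\lambda(t_0)d\le\rho^2d$, so $d=0$.

If $\Delta$ vanishes on $[-t_1,t_1]$, then (A.5) and $|a_{ij}|\le\rho$ show that it vanishes on $[-t_1/\rho,t_1/\rho]$. By iteration $G=F$, a contradiction.

*Smoothing.* We now have $W_2(\hat F,F)\le\hat d\to0$ on an event of probability tending to one. If $\gamma_b$ is the $N(0,b^2)$ density, then

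$$\|\hat f-f\|_1\le\hat d/b+\|f*\gamma_b-f\|_1\to0 .$$

Finally, $\|x\hat f-xf\|_1^2\le\|\hat f-f\|_1\int x^2(\hat f+f)\,dx\to0$. $\square$

**Proof of Theorem 3.** The first inequality holds because $\hat\theta_{\Pi_0}-X\beta=H(\varepsilon-\hat\varepsilon)$. For the second, let $S$ be as in Step 1, put $\varepsilon^*=\mathrm E(\varepsilon_S\mid y_S,S)$, and draw $i$ uniformly from $S$. Probabilities refer to the joint law of $(\beta,\varepsilon,S,i)$.

*Prediction.* Let $D_l$ be the divergence between the true and working laws of $y_B$, averaged over all sets $B$ of $l$ rows. By data processing and Lemma 2,

$$D_n\le D(\Pi\|\Pi_0)+D(F^{\otimes n}\|Q_n)=o(m).$$

Let $\pi_i$ be the true conditional law of $\theta_i$ given $y_{S\setminus i}$. The true conditional density of $y_i$ is then $g_i=\pi_i*f$. Given $N$, the set $S\setminus i$ is uniform among sets of size $N-1$. The chain rule therefore gives

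$$\mathrm E\,D(g_i\|q_i)=\frac1m\sum_{l=n-m+1}^n(D_l-D_{l-1})\le\frac{D_n}m\to0. \tag{A.6}$$

By Pinsker's inequality, $\|g_i-q_i\|_1=o_P(1)$.

*Deconvolution.* Lemma 4 applies to the rows $S\setminus i$, with a slightly larger $\kappa<1/2$. The choice of $\hat\pi_i$ gives

$$\|\hat\pi_i*\hat f_i-q_i\|_1\le\|\hat f_i-f\|_1+\|g_i-q_i\|_1+n^{-1}=o_P(1).$$

Thus $\hat g_i=\hat\pi_i*\hat f_i$ satisfies $\|\hat g_i-g_i\|_1=o_P(1)$, and also $\|(\hat\pi_i-\pi_i)*f\|_1=o_P(1)$.

The theorem of Wiener (1932) states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no real zero. So, by A3, for each $\eta>0$ there is a finite linear combination $\omega$ of point masses with $\|\omega*f-xf\|_1\le\eta$. Writing $\|\omega\|$ for its total variation norm, we obtain

$$\|(\hat\pi_i-\pi_i)*(xf)\|_1\le2\eta+\|\omega\|\,\|(\hat\pi_i-\pi_i)*f\|_1 .$$

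Here $\omega$ depends only on $f$ and $\eta$. In particular, no tightness of $\pi_i$ is needed. Put $\psi_i=\pi_i*(xf)$ and $\hat\psi_i=\hat\pi_i*(x\hat f_i)$. By Lemma 4 and the last display, $\|\hat\psi_i-\psi_i\|_1=o_P(1)$.

The functions $g_i,\hat g_i,\psi_i,\hat\psi_i$ are determined by $(S,i,y_{S\setminus i})$. Given these variables, $y_i$ has density $g_i$. The conditional means of

$$\frac{|\hat g_i-g_i|(y_i)}{g_i(y_i)}\qquad\text{and}\qquad\frac{|\hat\psi_i-\psi_i|(y_i)}{g_i(y_i)}$$

are at most the corresponding $L^1$ distances, so both ratios are $o_P(1)$. By Bayes' formula, $\varepsilon_i^*=\psi_i(y_i)/g_i(y_i)$, and its second moment is at most $\sigma^2$. Hence $u_i-\varepsilon_i^*=o_P(1)$. Averaging over $i$ gives $\mathrm E\,d_0(u,\varepsilon^*)\to0$.

*Passing to squared error.* Jensen's inequality gives two facts about $\mathcal K$.

- Every point of $\mathcal K(G)$ is within Euclidean distance $\sqrt N\,W_2(G,G')$ of $\mathcal K(G')$.
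- For $v\in\mathcal K(G)$ and convex $\chi$, we have $N^{-1}\sum_l\chi(v_l)\le\int\chi\,dG$.

If $F_S$ is the empirical law of $\varepsilon_S$, then $\varepsilon_S\in\mathcal K(F_S)$, and $\mathrm EW_2^2(F_S,F)\to0$ because $F$ has finite variance. The squared distance to $\mathcal K(F)$ is convex, so conditional Jensen's inequality puts $\varepsilon^*$ within $o_P(\sqrt n)$ of $\mathcal K(F)$. By Lemma 4 it is also within $o_P(\sqrt n)$ of $\mathcal K(\hat F)$. Step 4 then gives

$$d_0(\hat\varepsilon_S,\varepsilon^*)\le2d_0(u,\varepsilon^*)+o_P(1)=o_P(1).$$

Both $\hat\varepsilon_S$ and $\varepsilon^*$ are within $o_P(\sqrt n)$ of $\mathcal K(F)$. For $v,v'\in\mathcal K(F)$ and $L\ge1$, clipping at $\pm L$ shows that

$$N^{-1/2}\|v-v'\|\le2L\,d_0(v,v')^{1/2}+2\Big\{\int(|x|-L)_+^2\,dF\Big\}^{1/2}.$$

It follows that $\|\hat\varepsilon_S-\varepsilon^*\|^2=o_P(n)$. Also,

$$\|\hat\varepsilon\|^2\le n(\hat\sigma+1)^2\le4\|\varepsilon\|^2+2n,\qquad\|\varepsilon^*\|^2\le\mathrm E(\|\varepsilon\|^2\mid y_S,S). \tag{A.7}$$

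After division by $n$, these bounds are uniformly integrable by A1. Thus $\mathrm E\|\hat\varepsilon_S-\varepsilon^*\|^2=o(n)$, and

$$\mathrm E\|\hat\varepsilon-\varepsilon\|^2\le\mathrm E\|\varepsilon^*-\varepsilon_S\|^2+m\sigma^2+o(n).$$

Finally, delete $m-k$ further rows at random. This removes terms totalling at most $m\sigma^2$, and cannot lower the Bayes risk for any remaining row. Hence $\mathrm E\|\varepsilon^*-\varepsilon_S\|^2\le B^-(\Pi,F,X)+m\sigma^2$. $\square$

**Proof of Theorem 1.** Take any sequence of designs with $p\le\kappa n$, and apply Theorem 3 with $\Pi=\Pi_0$. The LS residuals of the rows in $S$ are functions of $y_S$, so $B^-\le R^-$. Therefore

$$\mathrm E\|\hat\varepsilon(\varepsilon+U)-\varepsilon\|^2\le R^-(F,X)+o(n).$$

By (A.1) with $\tau^2=n^3$, replacing $\varepsilon+U$ by $M\varepsilon+U=My+U$ changes its joint law with $\varepsilon$ by at most $\sigma/n$ in total variation. The first bound in (A.7) holds for both inputs, so uniform integrability shows that the risk changes by $o(n)$. Finally, $\hat\theta-X\beta=H\{\varepsilon-\hat\varepsilon(My+U)\}$. $\square$

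**Proof of Theorem 2.** The exponential density has bounded variation and all moments, and $|\varphi(t)|=(1+t^2)^{-1/2}$. So A1–A3 hold.

The minimum of $r$ standard exponentials has variance $1/r^2$ and is independent of their differences. Pitman's estimator thus has risk $1/r^2$ per observation in a group of size $r$. Deletion creates at most $m$ singletons, which gives $R^-\le n/4+m$.

Now let $\varepsilon$ have the law $(F_+^{\otimes n}+F_-^{\otimes n})/2$. Negating $\varepsilon$ and swapping the members of every pair preserves this law, fixes $M\varepsilon$, and negates $H\varepsilon$. Hence $\mathrm E(H\varepsilon\mid M\varepsilon)=0$. By Lemma 1, the supremum over $\beta$ of the average of the two risks is at least $\mathrm E\|H\varepsilon\|^2=n/2$. $\square$

**Proof of Theorem 4.** If $M_TX_j=0$, where $X_j$ is column $j$, then $\nu_j=\hat\nu_j=\mu$. This covers every $j\in T$. Otherwise $M_Ty$ is equivalent to the pair

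$$W=M_{T\cup j}\,y,\qquad z=\frac{X_j^TM_Ty}{\|M_TX_j\|^2}=\beta_j+\zeta .$$

In both the true and the working model, $(\zeta,W)$ is independent of $\beta_j$. Let $\pi$ and $\hat\pi$ be the conditional densities of $\zeta$ given $W$ in the two models. The conditional densities of $z$ are then $g=\mu*\pi$ and $q=\mu*\hat\pi$. Separating the atom of $\mu$ at zero gives

$$\|g-q\|_1\ge(1-w)\|\pi-\hat\pi\|_1-w\|\pi-\hat\pi\|_1 .$$

Given $W$, the two joint laws of $(\beta_j,z)$ are at $L^1$ distance $\|\pi-\hat\pi\|_1$. By the triangle inequality,

$$\mathrm E\Big\{\sup_B|\hat\nu_j(B)-\nu_j(B)|\ \Big|\ T,W\Big\}\le\frac{\|\pi-\hat\pi\|_1+\|g-q\|_1}2\le\frac{\|g-q\|_1}{1-2w}.$$

Let $D_l'$ be the divergence between the true and working laws of $M_Ty$, averaged over $|T|=l$. Draw $j$ uniformly outside $T$, and interpret $D(g\|q)$ as zero when $M_TX_j=0$. As in (A.6),

$$\mathrm E\,D(g\|q)=\frac1m\sum_{l=0}^{m-1}(D'_l-D'_{l+1})\le\frac{D(F^{\otimes n}\|Q_n)}m\le Cn^{-1/12}\log n .$$

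Pinsker's and Jensen's inequalities bound the average over $j\notin T$. The terms with $j\in T$ vanish. $\square$

**Proof of Theorem 5.** For any design,

$$\sigma^2\operatorname{rank}(X)-R(F,X)=\mathrm E\|\mathrm E(H\varepsilon\mid M\varepsilon)\|^2\ge\sum_{i:\,0<h_i<1/2}\big|\mathrm E\{(H\varepsilon)_ie^{\mathrm it e_i}\}\big|^2, \tag{A.8}$$

with $e_i$ as in (2.2). For normal $F$, take $\delta=0$ and apply Theorem 1.

Otherwise write $\varphi'(t)/\varphi(t)=t\{\xi(t)-\sigma^2\}$. The function $\xi$ is continuous with $\xi(0)=0$, its modulus is even, and it is not identically zero. Since $(H\varepsilon)_i=h_i\varepsilon_i-(1-h_i)\sum_{j\ne i}a_{ij}\varepsilon_j$, independence gives

$$\mathrm E\{(H\varepsilon)_ie^{\mathrm it e_i}\}=-\mathrm i\,t\,h_i\,\varphi(t)\Phi_{F,i}(t)\Big\{\xi(t)-\sum_{j\ne i}\frac{a_{ij}^2}{\rho_i^2}\,\xi(a_{ij}t)\Big\}.$$

Fix a positive value attained by $|\xi|$, and let $t>0$ be the first point at which it is attained. If $c\le h_i\le(1-c)/2$, then $|a_{ij}|\le\rho:=\{(1-c)/(1+c)\}^{1/2}<1$. The expression in braces therefore has modulus at least

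$$|\xi(t)|-\max_{|v|\le\rho t}|\xi(v)|>0.$$

By A3 and (A.4), each such row contributes at least some $\delta(F,c)>0$ to (A.8).

Apply this bound to $X_S$ with $|S|=n-m$. Deleting rows cannot lower the leverage of a remaining row. Since leverages sum to the rank, their total increase is at most $m$. Hence all but $m+2m/c$ of the rows with $c\le h_i\le1/2-c$ are retained and have new leverage in $[c,(1-c)/2]$. Theorem 1 completes the proof. $\square$

**Proof of Proposition 1.** Use an intercept and $p-1$ further covariates. For $j<p$, row $j$ has covariate $j$ equal to one and the others zero. Row $p$ has all $p-1$ covariates equal to $1/20$. In the remaining $n-p$ rows, called controls, they all vanish.

Let $\tilde r_i$ be the residuals computed with the slopes of $\tilde\beta$ and the true intercept, so that $\tilde r_i=\varepsilon_i$ for controls. Optimality gives numbers $s_{il}=-s_{li}\in[-1,1]$, equal to $\operatorname{sign}(\tilde r_i-\tilde r_l)$ when $\tilde r_i\ne \tilde r_l$, such that

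$$\sum_ls_{jl}+\frac1{20}\sum_ls_{pl}=0\qquad(j<p).$$

The sum of $s_{jl}$ over controls $l$ is therefore at most $n/20+p\le n/10$. So the fraction of controls with $\varepsilon_l<\tilde r_j$ is at most $1/2+1/19<0.56$.

Now $F_+(-0.17)=1-e^{-0.83}>0.56$. With probability tending to one, it follows that $\tilde r_j\le-0.17$ for all $j<p$, and hence

$$\sum_{j<p}(\tilde\beta_j-\beta_j)=\sum_{j<p}(\varepsilon_j-\tilde r_j)\ge\frac{p-1}{10}.$$

Whatever the estimated intercept, the fitting errors at row $p$ and at a control differ by at least $(p-1)/200$. The loss is at least half the square of this number. $\square$

**Proof of the claim in Remark 1.** Fix $S$ with $|S|=n-m$. Let $V$ be the column space of $X_S$, and let $V'=\{X_Sb:X_{S^c}b=0\}$, which has codimension at most $m$ in $V$. Observing $(M\varepsilon,\varepsilon_{S^c})$ is equivalent to observing $\varepsilon_{S^c}$ together with $\varepsilon_S$ modulo $V'$. So $R(F,X)$ is at least the Pitman risk for $V'$.

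Condition on $\varepsilon_S$ modulo $V$, and write the remaining component as $v+z$, with $v\in V'$ and $z\in V\ominus V'$. Its density is $e^{-\Lambda}$, where $c_1I\preceq\nabla^2\Lambda\preceq c_2I$. For such densities, $\operatorname{Var}\Psi\le c_1^{-1}\mathrm E\|\nabla\Psi\|^2$ (Brascamp and Lieb (1976)). This gives $\mathrm E\|z-\mathrm Ez\|^2\le m/c_1$.

The derivative of $\mathrm E(v\mid z)$ is $-\operatorname{Cov}(v,\nabla_z\Lambda\mid z)$. By the same inequality applied conditionally on $z$, its operator norm is at most $c_2/c_1$. Revealing $z$ therefore lowers the risk by at most $(1+c_2^2/c_1^2)m/c_1$. Thus $R(F,X_S)\le R(F,X)+O(m)$. $\square$
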